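# EXACT ERROR CONSTANTS FOR APPROXIMATING THE MINIMUM COST OF MANY SIMULATED SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately the minimum cost of $\nu$ systems can be approximated with $n$ adaptively allocated simulation steps. The outputs are independent, with unknown variances $\sigma_i^2$ bounded away from zero and uniformly bounded central moments of order $2+\varepsilon$. For a fixed set with a unique best system, our algorithm has the limiting error distribution of a single system, without the logarithmic factor of Zheng and Calvin (2019). The main results give exact constants when $\nu$ and $n/\nu$ both tend to infinity. For $1\le p<2+\varepsilon$, the minimax $L^p$ error is asymptotic to $0.3929\ldots\,(p\sum_i\sigma_i^2/n)^{1/2}$. When many systems are close to the best and the rescaled costs have a limiting profile of subquadratic growth, a Brownian stopping problem gives the exact minimax trade-off between the two tails of the error. The algorithm attains the resulting accuracy without knowing the profile or its scale.

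## 1 INTRODUCTION

Suppose that $\nu\ge2$ stochastic systems are available, and that we want to know the lowest expected cost among them. A simulation step at system $i$ produces the next term of an i.i.d. sequence $Y_{i,1},Y_{i,2},\ldots$ with mean $\mu_i$ and variance $\sigma_i^2$. The sequences are independent. An algorithm takes at most $n$ steps, chosen adaptively and possibly at random, and returns an estimate $\hat\mu_n$. Let $*$ be an index of smallest cost, and put

$$\Delta_n=\hat\mu_n-\mu_*,\qquad V=\sum_{i=1}^\nu\sigma_i^2,\qquad \mathscr H=\sum_{i\ne *}\frac{\sigma_i^2}{(\mu_i-\mu_*)^2}.$$

The instance, including $\nu$, may depend on $n$, and ties are allowed. Throughout we assume that, for some constants $K$ and $\varepsilon>0$ unknown to the algorithm,

$$\sigma_i\ge 1/K,\qquad E|Y_{i,1}-\mu_i|^{2+\varepsilon}\le K\quad\text{for all }i. \tag{1}$$

An oracle that knew the best system could make $\sqrt n\,\Delta_n/\sigma_*$ asymptotically standard normal. For a fixed instance with distinct costs, Theorem 1 of Zheng and Calvin (2019) states that their algorithm satisfies

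$$P\left(|\Delta_n|\le\sigma_*\sqrt{\frac{2\log(n\nu)}{n-2\mathscr H\log(n\nu)}}\right)\to1. \tag{2}$$

Their stated motivation is to understand the problem as $\nu\to\infty$. However, (2) is a limit for fixed $\nu$, has no matching lower bound, and is undefined once $2\mathscr H\log(n\nu)\ge n$. We construct a different algorithm and prove three results.

- **A separated best system (Theorem 1).** If $\nu=o(n)$ and $\mathscr H\log(2\nu)=o(n)$, the oracle's limit law is attained, provided a tuning sequence grows slowly enough. This replaces (2) by the best possible rate and constant for that limit law.
- **Many nearly best systems (Theorem 2).** If the rescaled costs have a limiting profile, in the sense of Section 4.2, we find the exact minimax trade-off between the probabilities of overestimating and underestimating by a given amount. The algorithm adapts to the profile and its scale.
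- **Arbitrary costs (Theorem 3).** If $\nu\to\infty$ and $n/\nu\to\infty$, the minimax mean squared error is $(0.3088\ldots+o(1))V/n$. For $h\ge1/2$, the minimax value of $P(|\Delta_n|>h\sqrt{V/n})$ tends to $1/(1+e^{2h^2})$.

The lower bounds apply to all adaptive algorithms, even with normal outputs of known variance. The versions of the algorithm used in Theorems 2 and 3 also satisfy Theorem 1.

We write $C$ and $c$ for positive constants that do not depend on $n$, $\|\cdot\|_p$ for the $L^p$ norm, and $x^+=\max(x,0)$. Under $P_x$, the process $X$ is a standard Brownian motion with drift $x$. A *rule* is a possibly randomized stopping time of $X$ with values in $[0,\infty]$.

## 2 BACKGROUND

For a fixed set of systems, the logarithm in (2) is already known to be avoidable. Zhang, Liu, and Shi (2024) prove central limit theorems for estimators based on upper confidence bound sampling, and we claim no novelty for the fixed-instance case of Theorem 1. Osogami, Honda, and Komiyama (2025) find the optimal leading constant for estimating the best mean of a fixed instance as the error probability tends to zero. In Theorems 2 and 3 the error probability stays fixed while the number of systems grows. To our knowledge, exact constants for estimating the minimum were not known in this regime.

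More is known about selecting the best system. Aronow, Kallus, and Lopatto (2026) determine the instance-wise complexity of Gaussian selection up to constant factors; see also Yao, Zhao, and Zhou (2026). The closest sharp result is that of Hassidim, Kupfer, and Singer (2020). They obtain the leading worst-case constant for approximate selection as the number of systems grows and the error probability vanishes, with a lower bound for elimination algorithms. We borrow their arrangement of a random subsample, an elimination stage, and a final comparison of the survivors. Li, Fan, and Hong (2023) analyze large selection problems through the boundary crossings of individual systems.

Several of our tools are adapted from earlier work. The halving routine is a form of median elimination (Even-Dar, Mannor, and Mansour 2006; Karnin, Koren, and Somekh 2013). Giving each screening round an error allowance proportional to its cost follows Chen, Li, and Qiao (2017). Searching many Brownian motions for an exceptional drift goes back at least to Zigangirov (1966), and our stopping problem is a constrained form of the tests of power one studied by Lerche (1986). Lemma 3 is a version of the classical completeness of threshold rules (Sobel 1953). The lower bound separates the systems with a Lagrange multiplier, as in Whittle (1988).

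We use three standard consequences of (1), from the Marcinkiewicz–Zygmund, von Bahr–Esseen and Berry–Esseen inequalities (Petrov 1995). For the mean $\bar Y$ of $m\ge1$ outputs of system $i$, and the sample variance $\hat\sigma^2$ when $m\ge2$,

$$\|\bar Y-\mu_i\|_{2+\varepsilon}\le Cm^{-1/2},\qquad E|\hat\sigma^2-\sigma_i^2|\le Cm^{-c},\qquad \sup_x\Big|P\Big(\tfrac{\sqrt m(\bar Y-\mu_i)}{\sigma_i}\le x\Big)-\Phi(x)\Big|\le Cm^{-c}. \tag{3}$$

We also use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990): the empirical distribution function of $m$ i.i.d. draws is uniformly within $a$ of the true one, except with probability at most $2e^{-2ma^2}$.

## 3 THE ALGORITHM

Fix integers $k=k_n\to\infty$, growing as slowly as we please, and set $\eta=1/\log k$. Call a sequence *large* if it grows faster than every power of $k$, and *negligible* if it is $O(k^{-a})$ for every $a$. We always assume that $n/\nu$ is large. For example, with $k=\lceil\log\log n\rceil$, every sequence exceeding $\log n$ is large. All statements concern sufficiently large $n$.

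### 3.1 Description

Every average below is computed from fresh outputs.

The *halving routine* $H(S,m)$ takes a set $S$ of systems and a number $m\ge1$. Start with $R_0=S$. While $|R_l|>1$, simulate each member of $R_l$ for $\lceil m(3/2)^l\rceil$ steps, and let $R_{l+1}$ consist of the $\lceil|R_l|/2\rceil$ members with the smallest averages. Return the average of $\lceil m\rceil$ outputs of the last remaining system.

A vector $b\in[-\infty,\infty]^{k^2}$ defines the *threshold rule*

$$T_b=\min\{j/k:\ 1\le j\le k^2,\ X_{j/k}\ge b_j\},$$

with $T_b=\infty$ if there is no such $j$. Its cost and discard probability are

$$c_b(z)=E_z\min(T_b,k),\qquad d_b(z)=P_z(T_b<\infty).$$

The function $c_b$ is nonincreasing and $d_b$ is nondecreasing.

The algorithm takes a *tolerance function* $\phi:[2,\infty)\to(0,1]$. The idea is to find a level $q$ below which few costs lie, and then to search for a system far below $q$. If none is found, the algorithm reports a value slightly below $q$.

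1. **Screen.** Let $S_0$ contain all systems. For $j=0,1,\ldots$, put
$$u_j=|S_j|-1,\qquad t_j=2^{-j}\sqrt{n/\nu},\qquad a_j=\frac{\sqrt{u_j/n}}{t_j}.$$
If $u_j=0$ or $a_0+\cdots+a_j>\eta$, set $S=S_j$ and go to Step 2. Otherwise let $m_j=1/(a_jt_j^2)\ge1$ and compute $Q_j=H(S_j,m_j)$. Simulate each member of $S_j$ for $\lceil m_j\rceil$ steps. Form $S_{j+1}$ by removing those whose average exceeds $Q_j+5t_j$, unless this would remove them all.
2. **Handle small sets.** Let $J$ be the last round executed, $\bar q=Q_J+t_J$, and $N=|S|$. If $N=1$, return the average of $\lfloor(1-40\eta)n\rfloor$ outputs of that system. If $1<N\le k^{15}$, return $H(S,n/(36N))$.
3. **Calibrate.** Compute a sample variance $\hat\sigma_i^2$ from $\lceil n/(kN)\rceil$ outputs of each $i\in S$. Put
$$\hat V=\sum_{i\in S}\hat\sigma_i^2,\qquad \hat s=\sqrt{\hat V/n},\qquad \pi_i=\hat\sigma_i^2/\hat V.$$
Draw $k^4$ systems independently from $\pi$ and simulate each for $\lceil k^{10}n/N\rceil$ steps, obtaining averages $\bar Y_l$. Let $q=\min(\bar q,\min_l\bar Y_l)$.
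4. **Choose a rule.** Find the smallest $r\ge1/k$, and a corresponding $b$, such that
$$\hat c(b):=\frac1{k^4}\sum_l c_b\Big(\frac{\bar Y_l-q}{\hat s}\Big)\le1-41\eta,\qquad d_b(-ry)\le\phi(y)\ \text{ for all }y\ge2.$$
5. **Search.** Simulate each $i\in S$ in blocks of $\max(1,\lceil n\pi_i/k\rceil)$ steps. A block with average $\bar Y$ adds $(\bar Y-q)/(k\hat s)$ to a running sum for that system. Discard the system after block $j$ if its sum is at least $b_j$. Retain it if it survives $k^2$ blocks.
6. **Estimate.** Let $R$ be the retained set and $Q=H(R,\sqrt k\,n/N)$, with $Q=\infty$ if $R$ is empty. Return $\min(Q,\,q-r\hat s)$.

Round $0$ is always executed, because $a_0\le\nu/n<\eta$. The feasible set in Step 4 is closed and $b$ ranges over a compact set, so the minimum is attained when a solution exists. Ties are broken lexicographically. If $\hat V=0$, if Step 4 has no solution, or if the budget would be exceeded, the algorithm stops and returns $0$.

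### 3.2 Analysis

**Lemma 1** The routine $H(S,m)$ uses at most $18m|S|$ steps, and $\|H(S,m)-\min_{i\in S}\mu_i\|_{2+\varepsilon}\le Cm^{-1/2}$.

*Proof.* While $|R_l|>1$ we have $|R_l|\le2^{1-l}|S|$. The number of steps is therefore at most $4m|S|\sum_l(3/4)^l+2m\le18m|S|$.

Let $o$ be a best member of $R_l$, and let $\xi_i$ be the error of the average of system $i$ in that round. If $o$ is removed, every survivor has $\mu_i\le\mu_o+|\xi_o|+|\xi_i|$. Averaging over the survivors gives

$$0\le\min_{R_{l+1}}\mu_i-\min_{R_l}\mu_i\le|\xi_o|+\frac2{|R_l|}\sum_{i\in R_l}|\xi_i|,$$

which also holds if $o$ is kept. By (3), the right side has norm at most $Cm^{-1/2}(2/3)^{l/2}$. Sum over $l$ and add the error of the last average. ∎

Let $G(t)$ be the number of $i\ne*$ with $\mu_i-\mu_*\le7t$.

**Lemma 2** Step 1 uses at most $40\eta n$ steps. With probability $1-O(\eta)$ we have $*\in S$, $\bar q\ge\mu_*$, and

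$$N>1\quad\Longrightarrow\quad\eta<\frac{2\nu}n+\frac4{\sqrt n}\sum_{j\le J}\frac{\sqrt{G(t_j)}}{t_j}. \tag{4}$$

Moreover, for each nonrandom $v$, with probability $1-O(\eta)$ either $\bar q\le v$ or $S$ contains at least half of $U=\{i:\mu_i\le v\}$.

*Proof.* Round $j$ uses at most $20m_j|S_j|\le40m_ju_j=40na_j$ steps, and $\sum_{j\le J}a_j\le\eta$.

Say that a system *deviates* in round $j$ if its average is more than $t_j$ from its mean. Call the round *regular* if $|Q_j-\min_{S_j}\mu_i|\le t_j$, system $*$ does not deviate, and at most $u_j/16$ other systems deviate. By Lemma 1 and the Chebyshev and Markov inequalities, the conditional probability of an irregular round is at most $C/(m_jt_j^2)=Ca_j$. All rounds are therefore regular with probability $1-O(\eta)$.

On that event $*$ is never removed, and $\mu_*\le\bar q\le\mu_*+2t_J$. A system that does not deviate in round $j$ is kept if $\mu_i-\mu_*\le3t_j$ and removed if $\mu_i-\mu_*>7t_j$. Hence $u_{j+1}\le G(t_j)+u_j/16$, and

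$$a_{j+1}\le\frac{a_j}2+\frac{2\sqrt{G(t_j)/n}}{t_j}.$$

Summing gives (4), since $a_0\le\nu/n$ and $N>1$ forces $a_0+\cdots+a_{J+1}>\eta$.

A given system ever deviates with probability $O(\eta)$. By Markov's inequality, with probability $1-O(\eta)$ at least half of $U$ never deviates. These systems are all kept if $v-\mu_*\le3t_J$. Otherwise $\bar q\le\mu_*+2t_J<v$. ∎

The next lemma shows that threshold rules lose almost nothing.

**Lemma 3** For every rule $T$ and every $z_0$, there is a $b$ such that

$$d_b(z)\le P_z(T<\infty)\ \text{ for }z\le z_0,\qquad c_b(z)\le E_zT+1/k\ \text{ for }z\ge z_0.$$

*Proof.* Under $P_{z_0}$, let $F_j$ be the sub-probability law of $X_{j/k}$ on $\{T>j/k\}$, and define $F_j'$ in the same way for $T_b$. Choose $b_1,b_2,\ldots$ successively so that $F_j'$ and $F_j$ have equal mass.

We claim that $F_j'(-\infty,y]\ge F_j(-\infty,y]$ for all $y$ and $j\ge1$. Start the induction from two unit masses at $0$. Convolution with the normal increment preserves the inequality. The measure $F_{j+1}$ is dominated by the convolution of $F_j$, while $F'_{j+1}$ is the lowest part of the convolution of $F_j'$ having the same mass as $F_{j+1}$. This proves the claim.

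The likelihood ratio of $P_z$ to $P_{z_0}$ at time $j/k$ is a function of $X_{j/k}$. It is increasing for $z>z_0$ and decreasing for $z<z_0$. Thus $P_z(T_b>j/k)\le P_z(T>j/k)$ for $z\ge z_0$, with the reverse inequality for $z\le z_0$. Summing the former over $1\le j<k^2$ gives the cost bound. The latter, at $j=k^2$, gives the discard bound. ∎

Write $z_i=(\mu_i-q)/\hat s$ and $e=k^{-1/8}\hat s$.

**Lemma 4** Condition on an outcome of Step 1 with $N>k^{15}$, $*\in S$ and $\bar q\ge\mu_*$. The following hold with probability $1-O(k^{-1/4})$, with constants depending only on $K$ and $\varepsilon$.

(a) The quantity $N^{-1}\sum_S|\hat\sigma_i^2-\sigma_i^2|$ is negligible, each $\bar Y_l$ is within $k^{-2}\hat s$ of its mean, and for all $b$,

$$\hat c(b)\le\sum_{i\in S}\frac{\sigma_i^2}{\hat V}\,c_b(z_i^+)+O(k^{-1/2}). \tag{5}$$

(b) If Step 4 has a solution, the budget is not exceeded, $\min(q,Q)\ge\mu_*-e$, and $Q\le\mu_*+e$ unless $*$ is discarded.

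Also, outside an event of negligible probability determined by Step 3, the conditional probability given Steps 1–4 that Step 5 discards $*$ is at most $d_b(z_*)$ plus a negligible term.

*Proof.* We analyze the steps as if the budget were unlimited, and then check that it suffices.

By (3), there is a negligible $\rho$ with $E|\hat\sigma_i^2-\sigma_i^2|\le\rho$ for all $i\in S$. Call $i$ *accurate* if $|\hat\sigma_i^2-\sigma_i^2|\le\rho^{1/4}$. Except with probability $2\sqrt\rho$, system $*$ is accurate and $\sum_S|\hat\sigma_i^2-\sigma_i^2|\le N\sqrt\rho$. Then $\hat s^2\asymp N/n$, and accurate systems have $\pi_i\asymp1/N$. The remaining systems form a negligible fraction of $S$ and have negligible total $\pi$-weight.

By Chebyshev's inequality, all $\bar Y_l$ are within $k^{-2}\hat s$ of their means, except with probability $O(k^{-2})$. The empirical distribution function of those means is uniformly within $k^{-3/2}$ of its $\pi$-weighted counterpart, except with probability $2e^{-2k}$.

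Each $c_b$ is monotone with values in $[0,k]$. It is also $k^{3/2}$-Lipschitz, since $P_z$ and $P_{z'}$ are within total variation distance $\sqrt k|z-z'|$ on $[0,k]$. The same holds for $z\mapsto c_b(z^+)$, and the two functions agree at the nonnegative points $(\bar Y_l-q)/\hat s$. Consequently, uniformly in $b$,

$$\hat c(b)=\sum_S\pi_ic_b(z_i)+O(k^{-1/2})=\sum_S\pi_ic_b(z_i^+)+O(k^{-1/2}).$$

This proves (a), and also $q\ge\mu_*-e$.

Now condition on Steps 1–4. For accurate $i$, an increment in Step 5 has mean $z_i/k$ and variance $1/k$, the latter up to a negligible relative error. Its block is large, so by (3) its distribution function is uniformly negligibly close to that of $\mathcal N(z_i/k,1/k)$. The event of being discarded by block $j$ is increasing in each increment. Replacing the at most $k^2$ increments one at a time by normal variables therefore changes its probability negligibly. This proves the last assertion of the lemma.

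Let $kT_i$ be the number of blocks used by system $i$. The same replacement shows that $ET_i$ is negligibly close to $c_b(z_i)$ for accurate $i$. The $T_i$ are independent and at most $k$, so $\sum\pi_iT_i$ has variance at most $k^2\max_i\pi_i=O(k^{-13})$. Except with probability $O(k^{-12})$,

$$\sum_S\pi_iT_i\le1-41\eta+O(k^{-1/2})<1.$$

Step 5 uses at most $n\sum\pi_iT_i+Nk^2$ steps. Retained systems have $T_i=k$, so their weight is at most $1/k$ and $|R|\le CN/k$. Hence Step 6 uses $O(n/\sqrt k)$ steps, while Step 3 uses $O(n/k)$. Since $k^{-1/2}=o(\eta)$, the total, including Step 1, is below $n$.

Finally, if $R$ is nonempty, Lemma 1 gives $|Q-\min_R\mu_i|\le e$ except with probability $O(k^{-1/4})$. ∎

Put $y=(q-\mu_*)/(r\hat s)$. On the event in Lemma 4(b), the output satisfies

$$\begin{aligned}
&|\Delta_n|\le r\hat s+e&&\text{if }y\le2,\\
&|\Delta_n|\le e&&\text{if }y>2\text{ and }*\text{ is retained},\\
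&-e\le\Delta_n\le(y-1)r\hat s&&\text{if }y>2\text{ and }*\text{ is discarded}.
\end{aligned} \tag{6}$$

Since $z_*=-ry$, the last case has conditional probability at most $\phi(y)$ plus a negligible term.

## 4 MAIN RESULTS

### 4.1 A Separated Best System

**Theorem 1** Assume (1), that $n/\nu$ is large, that the best system is unique, and that $\mathscr H\log(2\nu)=o(\eta^2n)$. For every tolerance function,

$$\sqrt n\,\Delta_n/\sigma_*\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* Let $g$ be the smallest positive gap $\mu_i-\mu_*$. Then $G(t)=0$ for $t<g/7$. Summing a geometric series for each system gives $\sum_jG(t_j)/t_j^2\le C\mathscr H$.

At most $C\log(2\nu)$ of the $t_j$ lie in $[g/7,g\sqrt\nu]$. By Cauchy–Schwarz, they contribute at most $C\sqrt{\mathscr H\log(2\nu)}$ to the sum in (4). The larger $t_j$ contribute at most $\sum\sqrt\nu/t_j\le2/g\le C\sqrt{\mathscr H}$.

The right side of (4) is thus $o(\eta)$, so $S=\{*\}$ with probability tending to one. The estimate is then an average of $(1-o(1))n$ fresh outputs of system $*$, and (3) applies. ∎

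In particular, for a fixed instance, the factor $\sqrt{2\log(n\nu)}$ in (2) can be replaced by any sequence tending to infinity.

### 4.2 Many Nearly Best Systems

When many systems compete, the single number $\mathscr H$ is replaced by a measure. For centers $\ell_n$ and scales $s=s_n>0$, put

$$x_i=\frac{\mu_i-\ell_n}s,\qquad\Lambda_n=\frac1{ns^2}\sum_{i=1}^\nu\sigma_i^2\,\delta_{x_i}.$$

Let $\Lambda$ be a locally finite measure on $[0,\infty)$ whose support contains $0$. A sequence of instances has *profile $\Lambda$ at scale $s$* if $ns^2$ is large and the following two conditions hold.

- For every bounded continuous $g$ on $\mathbb R$ that vanishes on some half-line $[M,\infty)$, we have $\int g\,d\Lambda_n\to\int g\,d\Lambda$.
- For some $C$ and $\gamma\in(0,2)$, we have $\Lambda_n((-\infty,x])\le Cx^\gamma$ for all $n$ and $x\ge1$.

The number of nearly best systems is then of order $ns^2$, so $s^2\le C\nu/n\to0$. The definition allows $o(ns^2)$ exceptional systems with arbitrarily low costs.

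Define

$$\beta_\Lambda(w)=\inf\Big\{P_{-w}(T<\infty):\ \int E_xT\,\Lambda(dx)\le1\Big\},\qquad w>0,$$

where the infimum is over rules. This is the smallest chance of discarding a system at depth $w$, among rules that are affordable when applied to every system. Define $\beta_\Lambda^{A,M}(w)$ in the same way, with objective $P_{-w}(T\le A)$ and constraint $\int_{[0,M]}E_x\min(T,A)\,\Lambda(dx)\le1$.

We need two explicit rules. Recall that Brownian motion with drift $-v<0$ reaches a level $a>0$ with probability $e^{-2va}$. With drift $v>0$ it reaches $a$ in mean time $a/v$. The *linear rule* $T=\inf\{t:X_t\ge w(1-t)/2\}$ therefore has

$$E_0T=1,\qquad P_{-\theta}(T<\infty)\le e^{-w(\theta-w/2)}\quad\text{for all }\theta. \tag{7}$$

For the second rule, fix $\epsilon\in(0,1)$ and put $v_j=2^{j-1}w$ for $j\ge0$. Let $T_0$ be the first time that

$$X_t+wt\ge v_jt+\frac{\log(2^{j+1}/\epsilon)}{2v_j}\quad\text{for some }j.$$

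A union bound gives the first inequality below. The second follows from the index $j$ with $v_j\le(x+w)/2<2v_j$:

$$P_{-w'}(T_0<\infty)\le\epsilon\ \ (w'\ge w),\qquad E_xT_0\le\frac{8\log\big(2(1+x/w)/\epsilon\big)}{(x+w)^2}\ \ (x\ge0). \tag{8}$$

The last bound is $\Lambda$-integrable because $\gamma<2$.

**Lemma 5** As $A,M\to\infty$, $\beta_\Lambda^{A,M}\to\beta_\Lambda$ uniformly on $[w_0,\infty)$ for each $w_0>0$. The function $\beta_\Lambda$ is continuous, tends to $0$ at infinity, and satisfies

$$\beta_\Lambda(w)\ge\exp\Big(-\frac1{2\int(x+w)^{-2}\Lambda(dx)}\Big). \tag{9}$$

For the unit mass at $0$, equality holds: $\beta_{\delta_0}(w)=e^{-w^2/2}$.

*Proof.* Clearly $\beta_\Lambda^{A,M}\le\beta_\Lambda$. Let $T$ be feasible for the truncated problem, and construct $T_0$ for $w_0$ and $\epsilon$. Follow $T$ until time $A$. If it has not stopped, apply a new copy of $T_0$ to the subsequent increments. Take the minimum of this rule and $T_0$.

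The resulting rule has $P_{-w}$-probability of stopping at most $P_{-w}(T\le A)+2\epsilon$. Markov's inequality gives $\int_{[0,M]}P_x(T>A)\,d\Lambda\le1/A$, so its cost is at most

$$1+\frac{E_0T_0}A+\int_{(M,\infty)}E_xT_0\,\Lambda(dx).$$

This is below $1+\epsilon$ for large $A$ and $M$. Stopping at time zero with probability $\epsilon$ makes the rule feasible. Hence $\beta_\Lambda\le\beta_\Lambda^{A,M}+3\epsilon$ on $[w_0,\infty)$.

Each $\beta_\Lambda^{A,M}$ is $\sqrt A$-Lipschitz by the total variation bound, so $\beta_\Lambda$ is continuous. By (8), the rule $T_0$ built for $w$ is feasible when $w$ is sufficiently large, so $\beta_\Lambda(w)\to0$.

If $E_xT<\infty$, a change of measure, Jensen's inequality and Wald's identity give

$$P_{-w}(T<\infty)\ge\exp\{-(x+w)^2E_xT/2\}.$$

Solving for $E_xT$ and integrating proves (9). Equality for $\delta_0$ follows from (7). ∎

The lower bounds rest on the following pair of priors. Take a sequence with profile $\Lambda$, and an $M>0$ that is not an atom of $\Lambda$. Let $I=\{i:x_i\le M\}$, and let $F$ be the restriction of $\Lambda$ to $[0,M]$, normalized to have mass one. Make all outputs normal, keeping their variances.

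- Under $\mathbb P_0$, redraw the $x_i$, $i\in I$, independently from $F$.
- Under $\mathbb P_1$, do the same. Then choose one $i\in I$ with probability $p_i=\sigma_i^2/\sum_{j\in I}\sigma_j^2$ and set $x_i=-w$.

**Lemma 6** For every algorithm, every $A>0$, and all statistics $\psi_n\in[0,1]$ of its run,

$$\mathbb E_1\psi_n\ge\beta_\Lambda^{A,M}(w)\,\mathbb E_0\psi_n-o(1).$$

*Proof.* The variables $s(Y_{i,j}-\ell_n)/\sigma_i^2$ are increments of a Brownian motion with drift $x_i$, over time steps $\omega_i=s^2/\sigma_i^2\to0$. Put $\bar P=\int P_x\,F(dx)$, and let $L(t)$ be the likelihood ratio of $P_{-w}$ to $\bar P$ at time $t$. Write $L_i$ for this process along the outputs of system $i$. If the algorithm takes $n_i$ steps at system $i$, the likelihood ratio of its run is

$$\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_{i\in I}p_iL_i(\omega_in_i).$$

Write $\beta=\beta_\Lambda^{A,M}(w)$ and $B_0=1/\Lambda([0,M])$. It suffices to show that this ratio is at least $\beta-o_P(1)$ under $\mathbb P_0$.

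By randomization between rules, $\inf\{P_{-w}(T\le A):\bar E\min(T,A)\le B\}$ is a convex, nonincreasing function of $B$. Its value at $B_0$ is $\beta$. A supporting line gives a $\lambda\ge0$ such that every rule satisfies

$$P_{-w}(T\le A)+\lambda\bar E\min(T,A)\ge\beta+\lambda B_0. \tag{10}$$

Fix $i\in I$, and write $\omega=\omega_i$ and $m=\lceil A/\omega\rceil$. Let $\mathcal F_l$ be generated by the first $l$ outputs of system $i$. Define $W_m=0$ and

$$W_l=\min\{L_i(l\omega),\ \lambda\omega+\bar E(W_{l+1}\mid\mathcal F_l)\},\qquad0\le l<m.$$

By backward induction, $W_0$ is the minimum of $\bar E[L_i(\tau\omega)1\{\tau<m\}+\lambda\omega\tau]$ over stopping times $\tau\le m$. Apply (10) to the rule that equals $\tau\omega$ on $\{\tau<m\}$ and $\infty$ otherwise. This gives $W_0\ge\beta+\lambda B_0$.

The process $Z_l=W_{l\wedge m}+\lambda\omega(l\wedge m)$ is a submartingale with values in $[0,\lambda(A+1)]$, and $Z_l\le L_i(l\omega)+\lambda\omega l$. Let $\xi_{i,l}$ be the martingale in its Doob decomposition, with $\xi_{i,0}=0$. Then $Z_l\ge W_0+\xi_{i,l}$. Since $Z$ is a nonnegative submartingale,

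$$\sum_l\bar E(\xi_{i,l}-\xi_{i,l-1})^2\le\sum_l\bar E(Z_l-Z_{l-1})^2\le\sum_l\bar E(Z_l^2-Z_{l-1}^2)\le\lambda^2(A+1)^2.$$

Under $\mathbb P_0$ the output sequences are independent. Thus $\sum_Ip_i\xi_{i,n_i}$ is the final value of a martingale in the filtration of the algorithm. Its variance is at most $\lambda^2(A+1)^2\sum_Ip_i^2\to0$. Also,

$$\sum_Ip_i\omega_in_i\le\frac{ns^2}{\sum_I\sigma_i^2}\to B_0.$$

Combining these bounds,

$$\sum_Ip_iL_i(\omega_in_i)\ge\beta+\lambda B_0-\lambda\sum_Ip_i\omega_in_i+\sum_Ip_i\xi_{i,n_i}\ge\beta-o_P(1).\qquad∎$$

**Theorem 2** Assume (1), that $n/\nu$ is large, and that the instances have profile $\Lambda$ at scale $s$. Fix $h>0$.

(a) If $\beta_\Lambda(2h)<\delta<1$, the algorithm with $\phi\equiv\delta$ satisfies

$$P(\Delta_n<-hs)\to0,\qquad\limsup_nP(\Delta_n>hs)\le\delta.$$

(b) Let $\mathcal C$ be the family of sequences of normal instances with the same $\nu$, variances, centers, scale and profile. For an arbitrary algorithm, put

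$$\alpha_-=\sup_{\mathcal C}\limsup_nP(\Delta_n<-hs),\qquad\alpha_+=\sup_{\mathcal C}\limsup_nP(\Delta_n>hs).$$

Then $\alpha_+\ge(1-\alpha_-)\,\beta_\Lambda(2h)$.

*Proof of (a).* We work on the events in Lemmas 2 and 4, which hold with probability tending to one. If $N\le k^{15}$, the error is $O_P(\sqrt{k^{15}/n})=o_P(s)$. Assume from now on that $N>k^{15}$.

*The size of $S$.* Since $0$ is in the support of $\Lambda$, eventually $\mu_*\le\ell_n+s$. Hence $G(t)\le Cns^2(t/s)^\gamma$ for $t\ge s$. Put $D=\eta^{-4/(2-\gamma)}$, a fixed power of $\log k$.

If $t_J\ge Ds$, the right side of (4) would be at most $2\nu/n+CD^{\gamma/2-1}=o(\eta)$, which is impossible. Thus $t_J<Ds$, and

$$N-1\le u_J=na_J^2t_J^2\le nD^2s^2.$$

It follows that $\hat s\le CDs$ and $e=o(s)$.

*The level $q$.* Fix $\epsilon>0$. The set $U=\{i:x_i\le\epsilon/2\}$ has at least $cns^2$ members. By Lemma 2, with probability tending to one, either $\bar q\le\ell_n+\epsilon s/2$ or $U\cap S$ has $\pi$-weight at least $c/D^2$. In the latter case, one of the $k^4$ draws in Step 3 falls in $U$ with probability tending to one. In both cases,

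$$q\le\ell_n+\epsilon s. \tag{11}$$

*A feasible rule.* By continuity, choose $w<2h$ with $\beta_\Lambda(w)<\delta$. Take a nearly optimal rule, replace it by its minimum with $T_0$, and stop at time zero with a small probability. This gives a rule $T\le T_0$ such that

$$P_{-w}(T<\infty)\le\delta,\qquad\int\tau\,d\Lambda<1,\qquad\text{where }\tau(x)=E_xT.$$

The function $\tau$ is continuous on $[0,\infty)$. Indeed, $E_x\min(T,A)$ is continuous, and it differs from $\tau(x)$ by at most $E_0(T_0-A)^+$, which tends to $0$ as $A\to\infty$. By (8) and the two conditions defining a profile, we may fix $\epsilon>0$ so small that

$$\lim_n\int\tau((x-\epsilon)^+)\,\Lambda_n(dx)=\int\tau((x-\epsilon)^+)\,\Lambda(dx)<1. \tag{12}$$

Let $\varrho=\hat s/s$. Brownian scaling turns $T$ into a rule with mean $\varrho^2\tau(\varrho z)$ under $P_z$, whose probability of stopping under $P_{-w/\varrho}$ is at most $\delta$. Lemma 3, with $z_0=-w/\varrho$, gives a $b$ such that

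$$d_b(-w/\varrho)\le\delta,\qquad c_b(z)\le\varrho^2\tau(\varrho z)+1/k\quad(z\ge0).$$

By (11), $z_i^+\ge(x_i-\epsilon)^+/\varrho$. Also $\varrho^2/\hat V=1/(ns^2)$. Monotonicity of $c_b$ and (5) now give

$$\hat c(b)\le\int\tau((x-\epsilon)^+)\,\Lambda_n(dx)+o(1).$$

By (12), this is eventually below $1-41\eta$. The value $w/(2\varrho)$ exceeds $1/k$, so it is feasible in Step 4. The chosen $r$ therefore satisfies $r\hat s\le ws/2$, and eventually $r\hat s+e<hs$. Part (a) follows from (6).

*Proof of (b).* Take $w>2h$, and apply Lemma 6 with $\psi_n=1\{\hat\mu_n\ge\ell_n-hs\}$. Under $\mathbb P_0$ we have $\mu_*\ge\ell_n$, so $\psi_n=0$ implies $\Delta_n<-hs$. Under $\mathbb P_1$ we have $\mu_*=\ell_n-ws$, so $\psi_n=1$ implies $\Delta_n>hs$.

Under either prior, the redrawn part of $\Lambda_n$ converges weakly in probability to the restriction of $\Lambda$ to $[0,M]$, because $\max_ip_i\to0$. Its total mass is unchanged, so the growth condition persists. Hence there are sets of draws, with prior probability tending to one, such that every sequence chosen from them lies in $\mathcal C$. Choosing a nearly worst draw for each $n$ gives

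$$\liminf_n\mathbb E_0\psi_n\ge1-\alpha_-,\qquad\limsup_n\mathbb E_1\psi_n\le\alpha_+.$$

Thus $\alpha_+\ge(1-\alpha_-)\beta_\Lambda^{A,M}(w)$. Let $A,M\to\infty$ and then $w\downarrow2h$, using Lemma 5. ∎

The bound in (b) is sharp for every $\alpha_-$. Part (a) approaches it when $\alpha_-=0$, and replacing the estimate by $-\infty$ with probability $\alpha_-$ gives the other cases. For the two-sided probability $P(|\Delta_n|>hs)$, the theorem places the minimax value between $\beta/(1+\beta)$ and $\beta$, where $\beta=\beta_\Lambda(2h)$. We determine that value exactly only in the worst case, which we treat next.

### 4.3 Arbitrary Costs

Fix the variances, and let $\mathcal P_n$ be the class of all instances with these variances that satisfy (1). The means are arbitrary. We take $K$ large enough that $\mathcal P_n$ contains the normal instances. Set

$$\kappa=\max_{x>0}\frac x{1+e^{x^2/2}}=0.39295\ldots.$$

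**Theorem 3** Suppose that $\nu\to\infty$ and $n/\nu\to\infty$. With the infimum taken over all algorithms,

$$\inf\sup_{\mathcal P_n}\|\Delta_n\|_p=(\kappa+o(1))\sqrt{\frac{pV}n},\qquad1\le p<2+\varepsilon, \tag{13}$$

and

$$\inf\sup_{\mathcal P_n}P\Big(|\Delta_n|>h\sqrt{V/n}\Big)\to\frac1{1+e^{2h^2}},\qquad h\ge\tfrac12. \tag{14}$$

Both limits are attained or approached by algorithms that do not know the variances and that also satisfy Theorem 1.

*Proof.* Put $s=\sqrt{V/n}\asymp\sqrt{\nu/n}$. Choose $k$ so that $\nu$ and $n/\nu$ are large, for example $k=\lceil\log\min(\nu,n/\nu)\rceil$.

*Lower bounds.* The instance with all means zero has profile $\delta_0$ at scale $s$. Letting $A\to\infty$ in Lemma 6 gives

$$\mathbb E_1\psi_n\ge e^{-w^2/2}\,\mathbb E_0\psi_n-o(1). \tag{15}$$

Here $\mu_*=0$ under $\mathbb P_0$ and $\mu_*=-ws$ under $\mathbb P_1$.

Let $\mathcal R s$ be the worst-case $L^p$ error of an algorithm, and let $W$ be the projection of $\hat\mu_n/s$ onto $[-w,0]$. Then $\mathbb E_0|W|^p\le\mathcal R^p$ and $\mathbb E_1(W+w)^p\le\mathcal R^p$. Apply (15) to $\psi_n=(1+W/w)^p$. Minkowski's inequality under $\mathbb P_0$ gives

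$$w\le\|W\|_p+\|W+w\|_p\le\mathcal R\,(1+e^{w^2/(2p)})+o(1).$$

Optimizing over $w$ proves the lower bound in (13).

For (14), let $\alpha$ be the worst-case error probability, and take $w>2h$ and $\psi_n=1\{\hat\mu_n\ge-hs\}$. Then (15) gives $\alpha\ge e^{-w^2/2}(1-\alpha)-o(1)$. Let $w\downarrow2h$.

*A bound on $r$.* Suppose that $r_0,w>0$ satisfy

$$e^{-w(r_0y-w/2)}\le\phi(y)\quad\text{for all }y\ge2. \tag{16}$$

Rescale the linear rule (7) to have mean $1-42\eta$ under $P_0$, and apply Lemma 3 with $z_0=0$. The resulting $b$ has $\hat c(b)\le c_b(0)\le1-41\eta$, and it is feasible with $r=r_0/\sqrt{1-42\eta}$. On the event in Lemma 4 we have $\hat s\le(1+o(1))s$, so

$$r\hat s\le(r_0+o(1))s,\qquad e=o(s). \tag{17}$$

If instead the algorithm ends in Step 2 with $*\in S$, its conditional $L^{2+\varepsilon}$ error is $O(\sqrt{k^{15}/n})=o(s)$. All these estimates are uniform over $\mathcal P_n$.

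*Upper bound in (13).* Take $\phi(y)=(y-1)^{-p}$. Let $x_0$ be a maximizer in the definition of $\kappa$. That definition says that

$$\log\frac{x-\kappa}\kappa\le\frac{x^2}2\quad\text{for }x>\kappa,$$

with equality at $x_0$. The left side is concave, so it lies below the common tangent $x_0(x-x_0/2)$. Substituting $x=\kappa y$ proves (16) with $r_0=\kappa\sqrt p$ and $w=x_0\sqrt p$.

To control rare failures, we add a safeguard. Put $D=\eta^{-1/(2p)}$, $\zeta=1/\log D$ and $a=D\sqrt{\nu/n}$. First compute $Q'=H(\{1,\ldots,\nu\},\zeta n/(18\nu))$. Then run the algorithm with budget $\lfloor(1-\zeta)n\rfloor$, and project its output onto $[Q'-a,Q'+a]$.

If $|Q'-\mu_*|>a$, the final error is at most $2|Q'-\mu_*|$. By Lemma 1, this event contributes at most

$$Cs^pD^{p-2-\varepsilon}\zeta^{-1-\varepsilon/2}=o(s^p)$$

to $E|\Delta_n|^p$. Otherwise the projection does not increase the error, and it caps the error at $2a$. The exceptional events in Lemmas 2 and 4 then contribute $O(\eta a^p)=o(s^p)$.

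On the remaining event, use (6). If $y\le2$, the conditional risk is at most $(r\hat s+e)^p$. If $y>2$, it is at most

$$e^p+\phi(y)(y-1)^p(r\hat s)^p+o(s^p)=(r\hat s)^p+o(s^p).$$

By (17), both are at most $(r_0^p+o(1))s^p$. This proves (13).

*Upper bound in (14).* Fix $h_0\in[0.4,h)$, and put $\beta=e^{-2h_0^2}$ and $\alpha=\beta/(1+\beta)$. Since $\beta<0.73$, we have $\beta^3\le\alpha$. Let $\phi=\beta$ on $[2,4]$ and $\phi=\beta^3$ on $(4,\infty)$. Then (16) holds with $r_0=h_0$ and $w=2h_0$.

In Step 6, replace $q-r\hat s$ by $q-3r\hat s$ with probability $\alpha$, independently of everything else. On the event in Lemma 4(b), an error larger than $r\hat s+e$ can arise only as follows.

- If $y\le2$, the replacement must be made. This has probability $\alpha$.
- If $2<y\le4$, the replacement must not be made and $*$ must be discarded. This has probability at most $(1-\alpha)\beta+o(1)=\alpha+o(1)$.
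- If $y>4$, system $*$ must be discarded. This has probability at most $\beta^3+o(1)\le\alpha+o(1)$.

Apply (17) and let $h_0\uparrow h$.

Finally, under the hypotheses of Theorem 1, the algorithm ends in Step 2 with probability tending to one, so the change to Step 6 has no effect. The safeguard uses $o(n)$ steps. Its projection is inactive with probability tending to one, because both $Q'-\mu_*$ and the unprojected error are $o_P(a)$. Both modified algorithms therefore satisfy Theorem 1. ∎

For $p=2$, the minimax mean squared error is asymptotic to $2\kappa^2V/n=0.3088\ldots\,V/n$. With equal variances, the worst-case root mean squared error thus exceeds that of a single system by a factor asymptotic to $0.5557\ldots\sqrt\nu$. Logarithmic growth in $\nu$, as in (2), cannot hold uniformly over the costs.

## 5 DISCRETIZED SMOOTH COSTS

We return to the example of Zheng and Calvin (2019). Let $\mu_i=f(i/\nu)$ and $\sigma_i\equiv\sigma$, where $f\in C^2([0,1])$ has a unique minimizer $t^*\in(0,1)$ and $f''(t^*)>0$. The two smallest grid values differ by $O(\nu^{-2})$, so $\mathscr H\ge c\nu^4$. The bound in (2) is therefore undefined when $n=o(\nu^4)$.

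Suppose that $n/\nu$ and $\nu^4/n$ are both large. Put

$$\ell_n=f(t^*),\qquad s=\frac2{f''(t^*)^{1/3}}\Big(\frac{\sigma^2\nu}n\Big)^{2/3}.$$

Then $s\to0$, and $ns^2\asymp\nu\sqrt s\asymp(\nu^4/n)^{1/3}$ is large. By Taylor's theorem, for each $x>0$, the number of grid points with $f(i/\nu)\le\ell_n+xs$ is asymptotic to $2\nu\sqrt{2xs/f''(t^*)}$. Since $f(t)-f(t^*)\ge c(t-t^*)^2$, that number is also at most $1+C\nu\sqrt{xs}$ for all $x$. The instances therefore have the profile

$$\Lambda([0,x])=\sqrt x,$$

which does not depend on $f$ or $\sigma$.

For $\delta\in(0,1)$, define $h_\delta=\inf\{h:\beta_\Lambda(2h)<\delta\}$. This constant is finite by Lemma 5. It is positive because (9) gives $\beta_\Lambda(w)\ge\exp(-2w^{3/2}/\pi)$.

By Theorem 2(a), the algorithm with $\phi\equiv\delta$ satisfies, for every $h>h_\delta$,

$$\liminf_nP\left(|\Delta_n|\le\frac{2h}{f''(t^*)^{1/3}}\Big(\frac{\sigma^2\nu}n\Big)^{2/3}\right)\ge1-\delta,$$

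and its lower tail vanishes. For $h<h_\delta$, no algorithm has both a vanishing lower tail and a limiting upper tail below $\delta$ throughout the class with this profile. That class contains isolated exceptional systems, so the lower bound does not apply to methods that assume $f$ is smooth.

## 6 CONCLUSIONS

Under the moment conditions (1), a single procedure attains the oracle's limit law when the best system is well separated. When the costs have a limiting profile, it attains the optimal trade-off between the two error tails. With a suitable tolerance function and minor modifications, it also attains the exact minimax constants as $\nu$ and $n/\nu$ grow.

The results are asymptotic. The tuning constants were chosen to keep the proofs short, and we make no claim about performance at practical budgets. We have not determined the exact two-sided or $L^p$ risk for a general profile.

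## REFERENCES

Aronow, P. M., N. Kallus, and P. Lopatto. 2026. "A Positive Resolution of the Gap-Entropy Conjecture". arXiv:2609.10529.

Chen, L., J. Li, and M. Qiao. 2017. "Towards Instance Optimal Bounds for Best Arm Identification". In *Proceedings of the 2017 Conference on Learning Theory*, 535–592.

Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems". *Journal of Machine Learning Research* 7:1079–1105.

Hassidim, A., R. Kupfer, and Y. Singer. 2020. "An Optimal Elimination Algorithm for Learning a Best Arm". In *Advances in Neural Information Processing Systems 33*.

Karnin, Z., T. Koren, and O. Somekh. 2013. "Almost Optimal Exploration in Multi-Armed Bandits". In *Proceedings of the 30th International Conference on Machine Learning*, 1238–1246.

Lerche, H. R. 1986. "The Shape of Bayes Tests of Power One". *Annals of Statistics* 14(3):1030–1048.

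Li, Z., W. Fan, and L. J. Hong. 2023. "The (Surprising) Sample Optimality of Greedy Procedures for Large-Scale Ranking and Selection". arXiv:2303.02951.

Massart, P. 1990. "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality". *Annals of Probability* 18(3):1269–1283.

Osogami, T., J. Honda, and J. Komiyama. 2025. "Optimal Estimation of the Best Mean in Multi-Armed Bandits". In *Advances in Neural Information Processing Systems 38*.

Petrov, V. V. 1995. *Limit Theorems of Probability Theory*. Oxford: Clarendon Press.

Sobel, M. 1953. "An Essentially Complete Class of Decision Functions for Certain Standard Sequential Problems". *Annals of Mathematical Statistics* 24(3):319–337.

Whittle, P. 1988. "Restless Bandits: Activity Allocation in a Changing World". *Journal of Applied Probability* 25A:287–298.

Yao, J., J. Zhao, and X. Zhou. 2026. "Gap Entropy and Almost Instance-Wise Optimal Best-Arm Identification". arXiv:2609.13703.

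Zhang, K., G. Liu, and W. Shi. 2024. "An Upper Confidence Bound Approach to Estimating the Maximum Mean". arXiv:2408.04179.

Zheng, C., and J. Calvin. 2019. "Using Simulation to Approximate the Minimum Cost of a Finite Set of Alternatives". In *Proceedings of the 2019 Winter Simulation Conference*.

Zigangirov, K. Sh. 1966. "On a Problem in Optimal Scanning". *Theory of Probability and Its Applications* 11(2):294–298.
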